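# An infeasible interior-point algorithm for semidefinite optimization with a spectral iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Mansouri and Roos showed that a semidefinite optimization problem of order $n$ can be solved from an infeasible start in $O(n\log\kappa)$ Newton steps, where $\kappa$ is the required reduction of the duality gap and the residuals. They assume that there is an optimal solution $(X^*,y^*,S^*)$ with zero duality gap and with a known upper bound on its eigenvalues. The best known general bounds have $\sqrt n$ in place of $n$ or, up to logarithmic factors, $\sqrt m$, where $m$ is the number of constraints. Under the same assumption we give a deterministic algorithm that needs $O(\chi\log(2n\kappa))$ Newton steps. The number $\chi$ depends only on the eigenvalues of $X^*$ and $S^*$, relative to the given upper bounds. It need not be known, and it always lies between $n^{1/3}$ and $\sqrt n$. If all but $r$ eigenvalues of $S^*$ are within a constant factor of their upper bound, then $\chi=O(\sqrt r+n^{1/3})$. If the cost matrix carries a Gaussian perturbation whose norm is a fixed fraction of that bound, then with high probability $\chi=O(m^{1/4}+n^{1/3})$ up to logarithmic factors, for arbitrary constraints. Some of the steps are damped, but no line searches are used.

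**Keywords** Semidefinite optimization · Infeasible interior-point method · Truncated barrier · Polynomial complexity · Smoothed analysis

**Mathematics Subject Classifications** 90C22 · 90C51

## 1 Introduction

A semidefinite optimization (SDO) problem asks for the minimum of a linear function over the positive semidefinite $n\times n$ matrices that satisfy $m$ linear equations. Accurate solutions are usually computed by interior-point methods (IPMs), whose efficiency is measured by the number of Newton systems they solve.

Infeasible IPMs need no feasible starting point. For SDO they were analyzed by Kojima et al. [14] and by Potra and Sheng [19]. Mansouri and Roos [17], extending a method of Roos [20] for linear optimization (LO), gave a version that takes only full Newton steps. Their main theorem assumes an optimal solution with zero duality gap and $X^*+S^*\preceq\zeta I$. It states that an $\varepsilon$-solution is found within $20n\log\kappa$ steps, where

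$$
\kappa:=\frac{\max\{n\zeta^2,\ \|r_b^0\|,\ \|R_c^0\|\}}{\varepsilon}\tag{1}
$$

and $r_b^0$, $R_c^0$ are the residuals at the point $\zeta(I,0,I)$. A conjecture in [20] that would have replaced $n$ by $\sqrt n$ was disproved by Gu and Roos [11].

The factor $\sqrt n$ can be obtained through a self-dual embedding [7, 23]. For problems with few constraints, Song and Zhang [21] recently extended the barrier of Lee and Sidford [15] to SDO. Their barrier has parameter $O(m\log^2(2mn))$. So, up to logarithmic factors, the best general bound known to us is $\sqrt{\min\{m,n\}}$ Newton steps per digit of accuracy.

Properties of the optimal solution have been exploited mainly in two ways. Strict complementarity is used to prove superlinear convergence [14, 19], which is a local result. Low rank of $X^*$ is used to make each iteration cheaper [1, 4]. Neither gives a global bound below the square root.

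Such bounds are known for special problems. Christiano et al. [5] obtained the exponent $1/3$ for approximate maximum flows. Ene and Vladu [9] give a bound with this exponent for $\ell_\infty$ regression, with polynomial dependence on the accuracy. Following Mądry [16], IPMs with this exponent were found for unit capacity flows [12] and for problems defined by M-matrices [22].

In this paper we prove a bound of this kind for SDO, with logarithmic dependence on the accuracy. For an $n\times n$ matrix $0\preceq M\preceq I$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, define

$$
\chi(M):=\min_{0\le r\le n}\Big\{\sqrt r+\Big(\sum_{j>r}\frac1{\lambda_j}\Big)^{1/3}\Big\},\tag{2}
$$

with $1/0=\infty$. Then $n^{1/3}\le\chi(M)\le\sqrt n$. Under the assumption of [17], and with the same stopping criterion, our algorithm needs

$$
O\big(\min\{\chi(X^*/\zeta),\ \chi(S^*/\zeta)\}\,\log(2n\kappa)\big)\tag{3}
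$$

Newton steps (Theorem 5.8). If a smaller bound on the eigenvalues of $X^*$ or $S^*$ is known, it may replace $\zeta$ in the corresponding term. We do not assume strict feasibility, strict complementarity or nondegeneracy, and no condition number of the constraints appears.

For $\varepsilon\le\zeta^2$ we have $\kappa\ge n$, so (3) is then at most of the order obtained by embedding. In the worst case it has that order. It is smaller by a power of $n$ in the following two situations, where $\xi$ is a known bound with $S^*\preceq\xi I$.

- If all but $r$ eigenvalues of $S^*$ are at least a fixed fraction of $\xi$, then $O(\sqrt r+n^{1/3})$ steps per digit suffice (Corollary 5.9). This is a gain whenever $r\le n^{1-c}$ for a fixed $c>0$.
- If an arbitrary cost matrix is perturbed by a Gaussian matrix whose norm is a fixed fraction of $\xi$, then with high probability $O(m^{1/4}+n^{1/3})$ steps per digit suffice, up to logarithmic factors (Theorem 6.2). This improves on both $\sqrt n$ and $\sqrt m$ when $n^{2/3+c}\le m\le n^{2-c}$.

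The algorithm uses a barrier that is logarithmic only on the small eigenvalues of the iterate. The other eigenvalues are controlled by a single linear inequality derived from the upper bound on the solution. Several ingredients are borrowed. Charging unproductive steps to a bounded potential is the idea behind [5, 9, 16]. The estimate for a damped Newton step is that of [18]. Accepting the point supplied by a dual Newton step is familiar from dual scaling [2]. Merging cuts into one inequality comes from bundle methods [13], and the linearization of $\log\det(P+I)$ is used in [10].

The paper is organized as follows. Sections 2 and 3 contain notation and some matrix inequalities. Section 4 describes the algorithm. Section 5 analyzes it and ends with the main theorem. Section 6 treats perturbed cost matrices, and Section 7 contains concluding remarks.

## 2 Notations

We write $\mathbf S^n$ for the symmetric $n\times n$ matrices, $\preceq$ for the Löwner order, and $A\bullet B=\mathbf{Tr}(A^TB)$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. Eigenvalues $\lambda_j(\cdot)$ are numbered in nondecreasing order. A scalar function is applied to a symmetric matrix through its eigenvalues, and logarithms are natural. We put $N:=n+1$. Arithmetic is exact, and a spectral decomposition is counted as $O(n^3)$ operations.

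## 3 Preliminaries

### 3.1 The SDO problem

We consider the pair

$$
\begin{aligned}
(P)\qquad&\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
(D)\qquad&\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\},
\end{aligned}
$$

with $C,A_i\in\mathbf S^n$ and linearly independent $A_i$. The residuals of a triple $(X,y,S)$ are $(r_b)_i=b_i-A_i\bullet X$ and $R_c=C-\sum_iy_iA_i-S$. As in [17], the triple is an *$\varepsilon$-solution* if $X,S\succeq0$ and $\max\{X\bullet S,\|r_b\|,\|R_c\|\}<\varepsilon$. We may suppose that $\kappa\ge1$, since otherwise $\zeta(I,0,I)$ is an $\varepsilon$-solution.

The input includes numbers $\zeta>0$ and $\xi_P,\xi_D\in(0,\zeta]$.

**Assumption A** There are feasible solutions $X^*$ of $(P)$ and $(y^*,S^*)$ of $(D)$ with

$$
X^*\bullet S^*=0,\qquad X^*+S^*\preceq\zeta I,\qquad X^*\preceq\xi_PI,\qquad S^*\preceq\xi_DI.
$$

For the default choice $\xi_P=\xi_D=\zeta$ this is exactly the assumption of [17, Theorem 5.17].

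Let $\mathcal L$ be the span of the $A_i$, and put

$$
\mathcal S:=C+\mathcal L,\qquad\mathcal X:=\{X\in\mathbf S^n:\ A_i\bullet X=b_i,\ i=1,\dots,m\}.
$$

The direction space of $\mathcal X$ is $\mathcal L^\perp$. Let $\bar X\in\mathcal X$ and $\bar S\in\mathcal S$ have least Frobenius norm. Assumption A implies

$$
\|\bar X\|\le\sqrt n\,\xi_P,\qquad\|\bar S\|\le\sqrt n\,\xi_D.\tag{4}
$$

Our output will have the form

$$
X=\frac{\hat X+\eta_P\zeta I}{1+\eta_P},\qquad y=\frac{\hat y}{1+\eta_D},\qquad S=\frac{\hat S+\eta_D\zeta I}{1+\eta_D},\tag{5}
$$

where $\hat X\in\mathcal X$, $\hat S=C-\sum_i\hat y_iA_i$ and $\eta_P,\eta_D\ge0$. Its residuals are

$$
r_b=\frac{\eta_P}{1+\eta_P}\,r_b^0,\qquad R_c=\frac{\eta_D}{1+\eta_D}\,R_c^0.\tag{6}
$$

### 3.2 A truncated barrier function

For $v<1$ let $\psi(v):=-v-\log(1-v)$. This function is convex, with minimum $\psi(0)=0$. Its power series shows that $\psi(v)\le v^2$ on $[0,\frac12]$, and that

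$$
\mathbf{Tr}\,\psi(V)\le\psi(\|V\|)\qquad\text{if }\|V\|<1.\tag{7}
$$

**Lemma 3.1** *If $0<\rho\le1$ and $v\le\frac23\rho$, then $\psi(v/\rho)\le\rho^{-4}\psi(v)$.*

*Proof* The function $4\psi(u)-u\psi'(u)$ vanishes at $0$ and has derivative $u(2-3u)/(1-u)^2$. So it is nonnegative for $u\le\frac23$. Hence $t^{-4}\psi(tv)$ is nonincreasing for $1\le t\le1/\rho$. □

Let $P,W,Z\in\mathbf S^N$ be positive definite. Throughout the paper $Q:=P+I$. Define

$$
\begin{aligned}
D(P,W)&:=P\bullet W-\log\det(PW)-N=\mathbf{Tr}\,\psi\big(I-P^{1/2}WP^{1/2}\big)\ge0,\\
f(P)&:=\log\det(P+I)-\log\det P\ge0,\\
\phi(P,Z)&:=\log\det Z-\log\det P-Q^{-1}\bullet(Z-P).
\end{aligned}
$$

We call $f$ the *truncated barrier*. An eigenvalue $p$ of $P$ contributes about $-\log p$ to it when $p$ is small, and about $1/p$ when $p$ is large. Expanding both sides gives the identity

$$
(W-Q^{-1})\bullet(Z-P)+D(P,W)=\phi(P,Z)+D(Z,W).\tag{8}
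$$

**Lemma 3.2** *Let $P,Z\succ0$, $0\preceq Y\preceq I$, $0<\theta<1$ and $\rho=1-\theta$. Then*

(i) $\phi(P,Z)\le f(P)-f(Z)$;

(ii) $\phi(P,P+Y)\ge\frac12\,Y\bullet Q^{-2}$;

(iii) $f(P)-f(P/\rho)\le\frac\theta\rho\,\mathbf{Tr}\,Q^{-1}$.

*Proof* By concavity, $\log\det(Z+I)\le\log\det Q+Q^{-1}\bullet(Z-P)$, which is (i). For (ii) we have

$$
\phi(P,P+Y)=\int_0^1Y\bullet\big((P+tY)^{-1}-Q^{-1}\big)dt\ge\int_0^1Y\bullet\big((P+tI)^{-1}-Q^{-1}\big)dt,
$$

and $(P+tI)^{-1}-Q^{-1}\succeq(1-t)Q^{-2}$. In (iii), an eigenvalue $p$ of $P$ contributes $\log\big(1+\frac\theta{p+\rho}\big)\le\frac\theta{\rho(p+1)}$ to the left-hand side. □

### 3.3 An eigenvalue inequality

**Lemma 3.3** *Let $M_1,M_2\succeq I$. For every $j$, the number $\lambda_j(M_1^{-1}-M_2^{-1})$ lies between $0$ and $\lambda_j(M_2-M_1)$.*

*Proof* Let $t>0$ and suppose that $M_1^{-1}-M_2^{-1}$ has $d\ge1$ eigenvalues greater than $t$. Put $M_3=(M_2^{-1}+tI)^{-1}$. Then $M_1^{-1}-M_3^{-1}$ has $d$ positive eigenvalues. Diagonalizing $M_1$ and $M_3$ by a common congruence shows that $M_3-M_1$ also has $d$ positive eigenvalues.

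Let $u$ be a unit vector in the span of the corresponding eigenvectors, and let $a_i=u^TM_iu$. The function $x/(1+tx)$ is concave for $x>0$, so Jensen's inequality gives

$$
a_1<a_3\le\frac{a_2}{1+ta_2}.
$$

Hence $a_2-a_1>ta_1a_2\ge t$. By the Courant–Fischer theorem, $M_2-M_1$ has at least $d$ eigenvalues greater than $t$. This proves the claim for the positive eigenvalues. For the negative ones, interchange $M_1$ and $M_2$. □

## 4 The infeasible IPM

We describe the *dual version* of the method, in which $\xi:=\xi_D$. It uses only that the direction spaces of $\mathcal X$ and $\mathcal S$ are orthogonal complements. The *primal version* is obtained by interchanging $(\mathcal X,X^*,\xi_P)$ and $(\mathcal S,S^*,\xi_D)$, and it has the same analysis.

### 4.1 The perturbed problem

In Sections 4 and 5, matrices of order $N$ are block diagonal, with blocks of orders $n$ and $1$. We perturb the dual slack by a variable multiple of the identity and put

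$$
\mathcal M:=\Big\{\operatorname{diag}\Big(\frac S{2\xi},0\Big)+\eta I:\ S\in\mathcal S,\ \eta\in\mathbf R\Big\},\qquad Y^*:=\operatorname{diag}\Big(\frac{S^*}{2\xi},0\Big).
$$

Then $Y^*\in\mathcal M$ and $0\preceq Y^*\preceq\frac12I$. The orthogonal complement of the direction space of $\mathcal M$ is

$$
\mathcal N:=\{\operatorname{diag}(X,-\mathbf{Tr}\,X):\ X\in\mathcal L^\perp\}.
$$

For $X\in\mathcal X$ let $B(X):=\operatorname{diag}(X/\zeta,\ N-\mathbf{Tr}\,X/\zeta)$, and let $B:=B(\bar X)$. The matrices $B(X)$ form the affine space $B+\mathcal N$.

The perturbed problem is to minimize $B\bullet Y$ over the positive semidefinite $Y\in\mathcal M$. For $Y\in\mathcal M$ and any $X\in\mathcal X$ we have

$$
g(Y):=B\bullet(Y-Y^*)=B(X)\bullet(Y-Y^*)=B(X^*)\bullet Y.\tag{9}
$$

Since $B(X^*)\succeq\operatorname{diag}(0,1)$, it follows that

$$
g(Y)\ge Y_{NN}\ge0\qquad\text{if }Y\in\mathcal M,\ Y\succeq0.\tag{10}
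$$

Thus $Y^*$ is optimal, and $g(Y)$ bounds the perturbation $\eta=Y_{NN}$. The matrix $Y^*$ and the function $g$ are used only in the analysis.

### 4.2 The iterates

Fix an update parameter $\theta$ with $\frac1{8N}\le\theta\le\frac18$, and let $\rho:=1-\theta$. A *state* consists of matrices $U,P,W,R$ and numbers $s,\gamma$ such that

$$
U\in\mathcal M,\qquad\rho U\succeq\theta P\succ0,\qquad W\succ0,\qquad R\in\mathbf R_+B+\mathcal N,\qquad s>0.\tag{11}
$$

Here $U$ is the current point, $P$ is the argument of the truncated barrier, $W$ is a dual variable and $s$ is the weight of the objective. The matrix $R$ collects the multipliers from which $X$ is recovered. Put

$$
G:=W-Q^{-1}-sB.
$$

The state is *valid* if there is a matrix $J\succeq0$ with

$$
G\preceq R+J,\qquad R\bullet Y^*+\mathbf{Tr}\,J\le\gamma.\tag{12}
$$

Since $0\preceq Y^*\preceq I$, a valid state satisfies the cut $G\bullet Y^*\le\gamma$. The initial state is

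$$
\begin{gathered}
U=\operatorname{diag}\Big(\frac{\bar S}{2\xi},0\Big)+NI,\qquad P=NI,\qquad s=\frac\theta{2N^2},\\
W=Q^{-1}+sB,\qquad R=0,\qquad\gamma=0.
\end{gathered}\tag{13}
$$

### 4.3 An iteration of the algorithm

A main iteration consists of one or more centering steps followed by an update.

**Centering step.** Let $Y$ solve the linear least squares problem

$$
\delta^2:=\min_{Y\in\mathcal M}\ \big\|I-W^{1/2}(P+Y)W^{1/2}\big\|^2+(G\bullet Y-\gamma)^2,\tag{14}
$$

and put

$$
Z:=P+Y,\qquad H:=I-W^{1/2}ZW^{1/2},\qquad\tau:=G\bullet Y-\gamma,\qquad\Delta W:=W^{1/2}HW^{1/2}.
$$

The optimality condition of (14) says that $\Lambda:=\Delta W-\tau G$ belongs to $\mathcal N$. The step is

$$
W:=W+\alpha(\Lambda+\tau G),\qquad R:=R+\alpha(\Lambda+\tau R),\qquad\gamma:=\gamma+\alpha(\Lambda\bullet Y+\tau\gamma).\tag{15}
$$

If $\delta>\frac14$ the step is *damped*, with $\alpha=1/(1+\delta)$. Otherwise it is *full*, with $\alpha=1$, and the centering ends.

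This is the Newton step for $\gamma+D(P,W)$ in the variables $(\Lambda,\tau)$, with $\tau^2/2$ added to the quadratic model. After scaling by $W^{1/2}$, problem (14) reduces to orthogonal projections and a rank-one correction. The projections are onto a subspace of dimension $m+1$, or of codimension $m$ in the primal version. So a step costs $O(mn^3+m^2n^2)$ operations, the same order as a step in [17].

**Update.** Let $Y$ and $Z$ be the matrices of the full step, and let $W,R,\gamma$ be the values after that step. We cut $Z$ off at $Q$:

$$
\bar Z:=Q^{1/2}\min\{Q^{-1/2}ZQ^{-1/2},\,1\}\,Q^{1/2},\qquad T:=\bar Z^{-1}-Z^{-1},\qquad E:=Z^{-1}-W,
$$

where the minimum acts on the eigenvalues. Diagonalizing $Q^{-1/2}ZQ^{-1/2}$ shows that, for $Z\succ0$,

$$
0\prec\bar Z\preceq Z,\qquad\bar Z\preceq Q,\qquad T\succeq0,\qquad(Q-\bar Z)\bullet T=0.\tag{16}
$$

With $s^+:=s/(1-\theta/2)$ and $\beta:=\rho^{-2}s-s^+$, the new state is

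$$
\begin{aligned}
U^+&:=\rho U+\theta Y,\qquad P^+:=\rho\bar Z,\\
W^+&:=(\rho\bar Z)^{-1}-\rho^{-2}\big(E+Q^{-1}-(\bar Z+I)^{-1}\big),\\
R^+&:=\rho^{-2}R+\beta B,\qquad\gamma^+:=\rho^{-2}(\gamma+\mathbf{Tr}\,T)+\beta\,B\bullet U^+.
\end{aligned}\tag{17}
$$

This takes $O(n^3)$ operations. Since $\beta=s^+(\frac32\theta-\theta^2)/\rho^2$, we have

$$
0\le\beta\le2\theta s^+.\tag{18}
$$

### 4.4 The algorithm

By (11), every state has representations

$$
U=\operatorname{diag}\Big(\frac{\hat S}{2\xi},0\Big)+\eta I,\qquad R+sB=t\,B(\hat X),
$$

with $\hat S\in\mathcal S$, $\hat X\in\mathcal X$, $\eta>0$ and $t\ge s$. The *output* of the state is the triple (5) with

$$
\eta_P:=\max\{0,-\lambda_1(B(\hat X))\},\qquad\eta_D:=2\xi\eta/\zeta.\tag{19}
$$

It satisfies $X\succeq0$ and $S\succ0$. The algorithm, shown in Fig. 1, halves $\theta$ until a run succeeds.

---

**Input:** accuracy parameter $\varepsilon>0$; bounds $\zeta,\xi_P,\xi_D$.

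1. If (4) fails, report that Assumption A is false and stop. Otherwise put $L:=32\log(20N)+4\log\kappa$.
2. For $\theta=\frac18,\frac1{16},\frac1{32},\dots$, as long as $\theta\ge\frac1{8\sqrt n}$, perform the following *run* for both the dual and the primal version.
   - Put $K:=\lceil L/\theta\rceil$ and start from the state (13).
   - Repeat $K$ times: take centering steps (15) until a full step has been taken, then apply the update (17).
   - Abandon the run if it reaches $1000K$ centering steps.
   - If the run is completed and its output is an $\varepsilon$-solution, return that output and stop.
3. Report that Assumption A is false.

**Fig. 1** Infeasible IPM with a truncated barrier

---

## 5 An analysis of the algorithm

In Sections 5.1–5.4 we suppose that Assumption A holds, and we study one run of the dual version. We write $\chi:=\chi(S^*/\xi)$. The proofs that (11) is maintained use only (4). So the algorithm is well defined even when Assumption A is false.

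### 5.1 The potential

Define

$$
\Gamma:=\gamma+s\,B\bullet Y^*,\qquad\Phi:=\Gamma+D(P,W).
$$

For a valid state, the cut $G\bullet Y^*\le\gamma$ reads

$$
(W-Q^{-1})\bullet Y^*\le\Gamma.\tag{20}
$$

**Lemma 5.1** *The choice (13) is a valid state with $\Phi\le\frac12$, $f(P)\le1$, $s\,g(U)\le\theta$ and $\mathbf{Tr}\,U\le2N^2$.*

*Proof* By (4), $\rho U\succeq\frac78(N-\frac12\sqrt n)I\succeq\theta P$ and $\|B\|\le\sqrt n+N+n\le3N$. Hence

$$
\|I-NW\|\le\frac{\sqrt N}{N+1}+\frac{3\theta}2\le\frac{\sqrt2}3+\frac3{16}<\frac23.
$$

So $W\succ0$ and (11) holds. Since $G=0$, (12) holds with $J=0$. From (7) and $B\bullet Y^*\le n/2$ we get $\Phi\le\psi(\frac23)+sn/2<\frac12$. Also $f(P)=N\log(1+1/N)\le1$. Finally, both $g(U)=B(X^*)\bullet U$ and $\mathbf{Tr}\,U$ are at most $n/2+N^2\le2N^2$. □

The next lemma is where the spectrum of $S^*$ enters. It bounds $\mathbf{Tr}\,Q^{-1}$, which by Lemma 3.2(iii) plays the role of the barrier parameter.

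**Lemma 5.2** *Every valid state has $\Phi\ge0$. If moreover $\theta\le1/(2\chi)$, then*

$$
\theta\,\mathbf{Tr}\,Q^{-1}\le\frac\Phi2+\frac1\theta.
$$

*Proof* By (20), identity (8) with $Z=P+Y^*$, and Lemma 3.2(ii),

$$
\Phi\ge\phi(P,P+Y^*)\ge\tfrac12\,Y^*\bullet Q^{-2}\ge0.
$$

The eigenvalues of $Y^*$ are $\mu_0=0$ and $\mu_j=\frac12\lambda_j(S^*/\xi)$ for $1\le j\le n$. In a corresponding orthonormal eigenbasis, let $q_j\in(0,1)$ be the diagonal entries of $Q^{-1}$. The diagonal entries of $Q^{-2}$ are at least $q_j^2$. Therefore $\Phi\ge\frac12\sum_j\mu_jq_j^2$.

Let $r$ attain the minimum in (2). Then $r+1\le2\chi^2$ and $\sum_{j>r}1/\mu_j\le2\chi^3$. We use $\theta q_j\le\theta$ for $j\le r$, and $\theta q_j\le\frac14\mu_jq_j^2+\theta^2/\mu_j$ for $j>r$. This gives

$$
\theta\,\mathbf{Tr}\,Q^{-1}\le\frac\Phi2+2\theta\chi^2+2\theta^2\chi^3\le\frac\Phi2+\frac1{2\theta}+\frac1{4\theta}.\qquad\square
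$$

### 5.2 The effect of a centering step

**Lemma 5.3** *A centering step maps a valid state to a valid state. A damped step decreases $\Phi$ by at least $\frac1{38}$, and a full step does not increase $\Phi$.*

*Proof* We have $\delta^2=\|H\|^2+\tau^2$ and $\alpha\delta<1$. So $1+\alpha\tau>0$, and the new matrix $W$, which equals $W^{1/2}(I+\alpha H)W^{1/2}$, is positive definite. Hence (11) is preserved. Since $\Lambda\bullet Y=\Lambda\bullet Y^*$, the step multiplies both $G-R$ and $\gamma-R\bullet Y^*$ by $1+\alpha\tau$. So (12) holds with $(1+\alpha\tau)J$.

The definitions of $\Lambda$ and $\tau$ give

$$
\Lambda\bullet Y+\tau\gamma=\Delta W\bullet Y-\tau^2.\tag{21}
$$

Also $\Delta W\bullet Z=\mathbf{Tr}\,H-\|H\|^2$. By (7), the change of $\Phi$ is therefore

$$
\alpha(\Delta W\bullet Z-\tau^2)-\log\det(I+\alpha H)=-\alpha\delta^2+\mathbf{Tr}\,\psi(-\alpha H)\le-\alpha\delta^2+\psi(\alpha\delta).
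$$

For a damped step the last expression equals $\log(1+\delta)-\delta$, which is less than $\log\frac54-\frac14<-\frac1{38}$. For a full step it equals $\psi(\delta)-\delta^2\le0$. □

For a full step, let $z_j$ be the eigenvalues of $Q^{-1}Z$, and put

$$
\ell:=\sum_{z_j>1}(z_j-1-\log z_j)\ge0.
$$

Since $\log z\le z/2$, we have

$$
Q^{-1}\bullet Z\le2N+2\ell.\tag{22}
$$

**Lemma 5.4** *After a full step one has $Z\succ0$, $E\succeq0$, $Z\bullet E\le\frac1{16}$ and*

$$
\Phi+\ell+s\,g(Y)\le f(P)-f(\bar Z)+\tfrac14.\tag{23}
$$

*Proof* Since $\|H\|\le\frac14$, we have $I-H\succ0$, so $Z\succ0$. After the step, $ZW$ is similar to $(I-H)(I+H)=I-H^2$. Hence $Z^{1/2}EZ^{1/2}$ has the eigenvalues of $H^2$. This gives $E\succeq0$, $Z\bullet E\le\frac1{16}$ and $D(Z,W)\le\psi(\frac1{16})\le\frac1{256}$.

By (21), after the step $G\bullet Y-\gamma=\tau+\tau^2\ge-\frac3{16}$. In other words,

$$
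\Gamma+s\,g(Y)\le(W-Q^{-1})\bullet(Z-P)+\tfrac3{16}.
$$

Adding $D(P,W)$ and using (8) gives $\Phi+s\,g(Y)\le\phi(P,Z)+\frac14$. Up to a term independent of $Z$, $\phi(P,Z)$ equals $\sum_j(\log z_j-z_j)$. So $\phi(P,Z)=\phi(P,\bar Z)-\ell$, and Lemma 3.2(i) completes the proof. □

### 5.3 The effect of the update

The matrix $\bar Z$ may be far from $P$. The next lemma shows that the update nevertheless increases the potential only a little.

**Lemma 5.5** *Let the state after a full step be valid. Then (17) defines a valid state, and*

$$
\Phi^+\le\Phi+6\theta\big(\Phi+s^+g(U^+)\big)+\tfrac12.\tag{24}
$$

*Proof* Put

$$
\begin{gathered}
\bar W:=W+T=\bar Z^{-1}-E,\qquad\bar\Gamma:=\Gamma+\mathbf{Tr}\,T,\qquad F:=\bar Z^{1/2}E\bar Z^{1/2},\\
V_0:=\bar Z^{1/2}\big(Q^{-1}-(\bar Z+I)^{-1}\big)\bar Z^{1/2},\qquad V:=V_0+F.
\end{gathered}
$$

By (16) and Lemma 5.4, $F\succeq0$ and $\mathbf{Tr}\,F\le\frac1{16}$. From (17) we obtain

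$$
(P^+)^{1/2}W^+(P^+)^{1/2}=I-V/\rho,\qquad\Gamma^+=\rho^{-2}\bar\Gamma+\beta g(U^+).\tag{25}
$$

*Step 1: condition (11).* Since $Q\succeq\bar Z$ and $Q\succeq I$, we have $Q\succeq\frac14(3\bar Z+I)$. For $z>0$,

$$
\frac{4z}{3z+1}-\frac z{z+1}=\frac12-\frac{(z-1)^2}{2(3z+1)(z+1)}\le\frac12.
$$

Consequently

$$
-I\preceq V_0\preceq\tfrac12I,\qquad V\preceq\tfrac9{16}I\preceq\tfrac23\rho I.\tag{26}
$$

So $W^+\succ0$. Moreover $U^+\in\mathcal M$ and $U^+\succeq\theta Z\succeq\theta\bar Z=\theta P^+/\rho$. The condition on $R^+$ follows from $\beta\ge0$.

*Step 2: validity.* For $z>0$ we have $\frac1{\rho z(\rho z+1)}\le\frac1{\rho^2z(z+1)}$. Hence

$$
(\rho\bar Z)^{-1}-(\rho\bar Z+I)^{-1}\preceq\rho^{-2}\big(\bar Z^{-1}-(\bar Z+I)^{-1}\big).
$$

This gives $W^+-(P^++I)^{-1}\preceq\rho^{-2}(\bar W-Q^{-1})$, that is,

$$
G^+\preceq\rho^{-2}(G+T)+\beta B.
$$

By (10), $B\bullet Y^*\le B\bullet U^+$. So (12) holds for the new state with $J^+=\rho^{-2}(J+T)$.

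*Step 3: two bounds for $\bar\Gamma$.* Concavity, the inequality $\bar W^{-1}\succeq\bar Z$ and (16) give

$$
\log\det\bar W-\log\det W\ge\bar W^{-1}\bullet T\ge\bar Z\bullet T=Q\bullet T=P\bullet T+\mathbf{Tr}\,T.
$$

This means that

$$
\bar\Gamma+D(P,\bar W)\le\Phi.\tag{27}
$$

Next, (20) and $Y^*\preceq I$ give

$$
\bar\Gamma\ge(\bar W-Q^{-1})\bullet Y^*=\big(Q^{1/2}\bar WQ^{1/2}-I\big)\bullet\big(Q^{-1/2}Y^*Q^{-1/2}\big).
$$

The second factor lies between $0$ and $I$. So $\bar\Gamma$ is at least the sum of the negative eigenvalues of the first factor. Since $\lambda_j(Q\bar W)\ge\lambda_j(\bar Z\bar W)=\lambda_j(I-F)$, we obtain

$$
\bar\Gamma\ge-\mathbf{Tr}\,F\ge-\tfrac1{16}.\tag{28}
$$

*Step 4: a bound for $\mathbf{Tr}\,\psi(V)$.* Apply Lemma 3.3 to $M_1=\bar Z^{-1/2}Q\bar Z^{-1/2}\succeq I$ and $M_2=I+\bar Z^{-1}$. Here

$$
M_1^{-1}-M_2^{-1}=V_0,\qquad M_2-M_1=I-\bar Z^{-1/2}P\bar Z^{-1/2}.
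$$

Let $a_j=\lambda_j(P\bar Z^{-1})$ and $h(a)=\psi(1-\min\{a,2\})$. The function $\psi$ is monotone on each side of $0$, and $V_0\succeq-I$. So the lemma gives $\mathbf{Tr}\,\psi(V_0)\le\sum_jh(a_j)$.

Let $a_j'=\lambda_j(P\bar W)$. Then $0<a_j'\le a_j$ and

$$
\sum_j\log(a_j/a_j')=-\log\det(I-F)\le\tfrac1{15}.
$$

The derivative of $h$ with respect to $\log a$ is $a-1$ for $a<2$ and $0$ for $a>2$, so it is at most $1$. Thus $h(a_j)\le h(a_j')+\log(a_j/a_j')$. Since $h(a)\le\psi(1-a)$, we conclude that

$$
\mathbf{Tr}\,\psi(V_0)\le D(P,\bar W)+\tfrac1{15}.
$$

The function $\mathbf{Tr}\,\psi(\cdot)$ is convex, and $\psi'(V)\preceq\frac97I$ by (26). Therefore

$$
\mathbf{Tr}\,\psi(V)\le\mathbf{Tr}\,\psi(V_0)+\psi'(V)\bullet F\le D(P,\bar W)+\tfrac1{15}+\tfrac9{112}.\tag{29}
$$

*Step 5: conclusion.* By (28), $\rho^{-2}\bar\Gamma\le\rho^{-4}(\bar\Gamma+\frac1{16})$. By (25), (26) and Lemma 3.1, $D(P^+,W^+)\le\rho^{-4}\,\mathbf{Tr}\,\psi(V)$. Since $\frac1{16}+\frac1{15}+\frac9{112}<\frac14$, relations (25), (27) and (29) yield

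$$
\Phi^+\le\rho^{-4}\big(\Phi+\tfrac14\big)+\beta g(U^+).
$$

For $\theta\le\frac18$ we have $\rho^{-4}\le1+6\theta\le2$. Together with (18) and $\Phi\ge0$, this proves (24). □

### 5.4 Some bounds for a complete run

Consider $K$ main iterations, numbered $k=0,\dots,K-1$, and ignore for the moment the limit of $1000K$ steps. By the preceding lemmas all states are valid and every centering phase is finite.

Let $U_k,P_k,Q_k,s_k$ and $\Phi_k^0$ be the values after $k$ updates. Let $Y_k,Z_k,\bar Z_k,\ell_k$ and $\Phi_k$ be the values after the full step of iteration $k$. Put $v_k:=s_kg(U_k)\ge0$.

**Lemma 5.6** *If $\theta\le1/(2\chi)$, then*

$$
\sum_{k=0}^{K-1}(\Phi_k+\ell_k+v_{k+1})\le\frac{4K}\theta,\qquad\Phi_K^0\le\frac{8K}\theta,\tag{30}
$$

*and the run uses fewer than $1000K$ centering steps.*

*Proof* We sum (23) over $k$. Since $g$ is affine, (17) gives $\theta s_kg(Y_k)=(1-\frac\theta2)v_{k+1}-\rho v_k$. Using $v_0\le\theta$, we get

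$$
\sum_ks_kg(Y_k)=\frac12\sum_kv_{k+1}+\frac\rho\theta(v_K-v_0)\ge\frac12\sum_kv_{k+1}-1.
$$

For $1\le k\le K-1$ we have $\bar Z_{k-1}=P_k/\rho$. So Lemmas 3.2(iii) and 5.2 give

$$
f(P_k)-f(\bar Z_{k-1})\le\frac87\Big(\frac{\Phi_k}2+\frac1\theta\Big).
$$

Also $f(P_0)\le1$ and $f(\bar Z_{K-1})\ge0$. Hence the sum of (23) yields

$$
\frac37\sum_k\Phi_k+\sum_k\ell_k+\frac12\sum_kv_{k+1}\le2+\frac K4+\frac{8K}{7\theta}\le\frac{3K}{2\theta}.
$$

All terms are nonnegative, so the first bound in (30) follows. By (24) we then have $\Phi_K^0\le4K/\theta+24K+\frac12\le8K/\theta$.

By Lemma 5.1, (24) and (30), the total decrease of $\Phi$ in the centering steps is

$$
\sum_{k=0}^{K-1}(\Phi_k^0-\Phi_k)\le\Phi_0^0+\sum_{k=0}^{K-2}(\Phi_{k+1}^0-\Phi_k)\le\frac K2+24K\le25K.
$$

By Lemma 5.3 there are at most $950K$ damped steps. There are exactly $K$ full steps. □

**Lemma 5.7** *If $\theta\le1/(2\chi)$ and $K=\lceil L/\theta\rceil$, then the output of the final state is an $\varepsilon$-solution.*

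*Proof* Consider the state after $K$ updates, with $J$ as in (12) and $t,\hat X,\eta$ as in Section 4.4. From (12) we obtain

$$
tB(\hat X)\succeq W-Q^{-1}-J\succeq-I-J,\qquad tB(\hat X)\bullet Y^*+\mathbf{Tr}\,J\le\Gamma\le\Phi_K^0.
$$

Since $0\preceq Y^*\preceq\frac12I$, the first relation gives $tB(\hat X)\bullet Y^*\ge-\frac12(N+\mathbf{Tr}\,J)$. The second then gives $\mathbf{Tr}\,J\le N+2\Phi_K^0$. Put

$$
\bar\eta:=\frac{1+N+16K/\theta}{s_K}.
$$

Using $t\ge s_K$ together with (9), (10), (19) and (30), we find

$$
\eta_P\le\bar\eta,\qquad\eta_D\le2g(U_K)\le2\bar\eta,\qquad B(\hat X)\bullet U_K=B(\hat X)\bullet Y^*+g(U_K)\le\bar\eta.
$$

The matrices $B(\hat X)+\eta_PI$ and $U_K$ are positive semidefinite. Hence

$$
X\bullet S\le2\xi\zeta\,\big(B(\hat X)+\eta_PI\big)\bullet U_K\le2\zeta^2\bar\eta\,(1+\mathbf{Tr}\,U_K).
$$

In view of (1) and (6), it remains to prove that

$$
2\bar\eta\,(1+\mathbf{Tr}\,U_K)<1/\kappa.\tag{31}
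$$

We have $Q_{k+1}\preceq\rho Q_k+I$ and $8N\theta\ge1$. By induction, $Q_k\preceq8NI$. So (22) and (30) give

$$
\mathbf{Tr}\,Y_k\le\mathbf{Tr}\,Z_k\le8N(2N+8K/\theta).
$$

The same bound holds for $\mathbf{Tr}\,U_0$. It therefore holds for $\mathbf{Tr}\,U_K$, because $U_K$ is a convex combination of $U_0$ and the $Y_k$.

Let $x:=\theta K$, so that $x\ge L\ge1$. Then $K/\theta\le64N^2x$ and $s_K\ge e^{x/2}/(16N^3)$. Hence

$$
\bar\eta\le2^{15}N^5xe^{-x/2},\qquad1+\mathbf{Tr}\,U_K\le2^{13}N^3x.
$$

Since $x^2e^{-x/4}<9$ and $9\cdot2^{29}<20^8$, the left-hand side of (31) is less than $(20N)^8e^{-L/4}=1/\kappa$. □

### 5.5 Complexity

We can now state the main result.

**Theorem 5.8** *Suppose that Assumption A holds, let $\kappa\ge1$ be given by (1), and put*

$$
\chi^*:=\min\{\chi(X^*/\xi_P),\ \chi(S^*/\xi_D)\}\le\sqrt n.
$$

*Then the algorithm of Fig. 1 finds an $\varepsilon$-solution of $(P)$ and $(D)$ after*

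$$
O\big(\chi^*\log(2n\kappa)\big)
$$

*Newton steps, with an absolute constant. Without Assumption A, the algorithm stops after $O(\sqrt n\log(2n\kappa))$ Newton steps, and it either returns an $\varepsilon$-solution or correctly reports that the assumption is false.*

*Proof* The first value $\theta$ in the sequence $\frac18,\frac1{16},\dots$ with $\theta\le1/(2\chi^*)$ satisfies $1/\theta\le8\chi^*\le8\sqrt n$. So it is tried, unless the algorithm has already succeeded. By Lemmas 5.6 and 5.7, one of the two runs with this value succeeds.

A run with parameter $\theta$ takes at most $1000\lceil L/\theta\rceil$ steps. Summing over the geometric sequence of parameters gives $O(\chi^*L)$ steps, and $L=O(\log(2n\kappa))$. The same sum over all permitted $\theta$ is $O(\sqrt nL)$. This proves the last statement, because an output is returned only after it has been checked. □

The solution $(X^*,y^*,S^*)$ occurs only in the analysis. If several solutions satisfy Assumption A, the bound holds for the most favorable one.

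**Corollary 5.9** *Suppose that Assumption A holds and that all but $r$ eigenvalues of $S^*$ are at least $\xi_D/c$, where $c\ge1$. Then an $\varepsilon$-solution is found after*

$$
O\big((\sqrt r+(cn)^{1/3})\log(2n\kappa)\big)
$$

*Newton steps. The same holds with $X^*$ and $\xi_P$ in place of $S^*$ and $\xi_D$.*

*Proof* Use this value of $r$ in (2). □

For example, consider the standard SDO formulation of nuclear norm minimization under linear equations. Its feasible dual slacks have the form

$$
\frac12\begin{pmatrix}I&-M\\-M^T&I\end{pmatrix},\qquad\|M\|_2\le1,
$$

so one may take $\xi_D=1\le\zeta$. Suppose that some optimal $M$ has $r$ singular values equal to $1$ and all others at most $\frac12$. This is the kind of certificate used in the theory of matrix completion [3]. Then the corollary applies with $c=4$.

## 6 Randomly perturbed cost matrices

We now show that a random perturbation of $C$ alone makes $\chi$ small. This is a smoothed analysis in the sense of Spielman and Teng. For IPMs in LO, such an analysis has been used to bound the logarithmic factor [8]. Here it reduces the power of $n$.

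Let $\Omega\in\mathbf S^n$ have independent centered normal entries on and above the diagonal, with variance $\sigma^2/n$ off the diagonal and $2\sigma^2/n$ on it. We use the standard estimate [6]

$$
\Pr(\|\Omega\|_2>4\sigma)\le2e^{-n}.\tag{32}
$$

Put $t_k:=\sigma^2k/(150n)$.

**Lemma 6.1** *Fix $M\in\mathbf S^n$ and an integer $1\le k\le n/2$, and let $H=M+\Omega$. Then*

$$
\Pr\big(0\preceq H\preceq2I\ \text{ and }\ \lambda_{2k}(H)\le3t_k\big)\le e^{-k^2}.
$$

*Proof* Partition $H$ into a leading block $H_1$ of order $n-k$, an off-diagonal block $H_2$, and a trailing block $H_3$ of order $k$. Let the columns of $V$ be orthonormal eigenvectors of $H_1$ for its $k$ smallest eigenvalues.

On the event in question, Cauchy interlacing gives $\lambda_k(H_1)\le\lambda_{2k}(H)\le3t_k$. Since $H\succeq0$, all unit vectors $u,v\in\mathbf R^k$ then satisfy

$$
(u^TV^TH_2v)^2\le(u^TV^TH_1Vu)(v^TH_3v)\le6t_k.
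$$

Hence $\|V^TH_2\|^2\le6kt_k=\sigma^2k^2/(25n)$.

Given $H_1$, the $d=k^2$ entries of $V^TH_2$ are independent and normal, with variance $\sigma^2/n$. Their joint density is at most $(2\pi\sigma^2/n)^{-d/2}$. A ball of radius $a$ in $\mathbf R^d$ has volume at most $(2\pi ea^2/d)^{d/2}$. So the probability is at most $(e/25)^{d/2}\le e^{-d}$. □

**Theorem 6.2** *Fix $A_1,\dots,A_m,C_0\in\mathbf S^n$ and $0<\sigma\le\xi$, and let $C=C_0+\Omega$. With probability at least $1-4e^{-n}$, every $S\in\mathcal S$ with $0\preceq S\preceq\xi I$ satisfies $\chi(S/\xi)=O(\bar\chi)$, where*

$$
\bar\chi:=\Big(m\log\frac{2n\xi}\sigma\Big)^{1/4}+\Big(\frac\xi\sigma\Big)^{2/3}\big(n\log(2n)\big)^{1/3}.
$$

*On this event, for all $b$, $\zeta$ and $\xi_P$ such that Assumption A holds with $\xi_D=\xi$, the algorithm finds an $\varepsilon$-solution after $O(\bar\chi\log(2n\kappa))$ Newton steps.*

*Proof* By Theorem 5.8 it suffices to prove the first statement, and by scaling we may take $\xi=1$. The set $\{M\in C_0+\mathcal L:\|M\|_2\le5\}$ does not depend on $\Omega$. It lies in an $m$-dimensional affine space and has diameter at most $10$ in the spectral norm. By the usual volume argument, it has a $t_1$-net in this norm with at most

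$$
(1+20/t_1)^m\le e^{m\omega}
$$

points, where $\omega:=\log(3150n/\sigma^2)$.

Let $k_0=\lceil\sqrt{m\omega+n}\,\rceil$. Apply Lemma 6.1 to $M+t_1I$ for every net point $M$ and every $k$ with $k_0\le k\le n/2$. The probability that at least one of these events occurs is at most

$$
e^{m\omega}\sum_{k\ge k_0}e^{-k^2}\le2e^{m\omega-k_0^2}\le2e^{-n}.
$$

Suppose that none of them occurs and that $\|\Omega\|_2\le4\sigma$. By (32) this has probability at least $1-4e^{-n}$.

Let $S\in\mathcal S$ with $0\preceq S\preceq I$. Then $S-\Omega$ is within $t_1$ of a net point $M$. The matrix $H=M+t_1I+\Omega$ satisfies $0\preceq S\preceq H\preceq S+2t_1I\preceq2I$. Hence

$$
\lambda_{2k}(S)\ge\lambda_{2k}(H)-2t_1>t_k\qquad(k_0\le k\le n/2).
$$

Taking $k=\lfloor j/2\rfloor$ gives $\lambda_j(S)\ge\sigma^2j/(450n)$ for $2k_0\le j\le n$. With $r=\min\{n,2k_0\}$ in (2), we obtain

$$
\chi(S)\le\sqrt{2k_0}+\big(450\,\sigma^{-2}n\log n\big)^{1/3}=O(\bar\chi).\qquad\square
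$$

For some problems the required bound on $S^*$ holds automatically. Let $A_1=I$ and $b=(1,0,\dots,0)^T$, and let $A_2,\dots,A_m$ have zero diagonal blocks in a common $2\times2$ block partition. Both problems are then strictly feasible, and $(D)$ maximizes $\lambda_1(C-A)$ over the span of $A_2,\dots,A_m$. An optimal $A$ satisfies $\lambda_1(C-A)\ge-\|C\|_2$, and its spectrum is symmetric about $0$. So $\|A\|_2\le2\|C\|_2$ and $S^*\preceq4\|C\|_2I$. On the event used in the proof, Assumption A therefore holds with $\xi_D=4\|C_0\|_2+16\sigma$ and $\zeta=\xi_P=\xi_D+1$.

## 7 Concluding remarks

Under the assumption of Mansouri and Roos, we replaced their bound $20n\log\kappa$ by $O(\chi^*\log(2n\kappa))$, where $n^{1/3}\le\chi^*\le\sqrt n$. Each Newton step has the same order of cost as before. The bound falls below the square root by a power of $n$ in the situations described in the Introduction. It does not improve on $\sqrt n$ in the worst case, for example when $X^*$ and $S^*$ both have rank $n/2$.

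Unlike the method of [17], the algorithm takes damped steps, and their number is bounded only on average over a run. The constants have not been optimized, and we make no claim about practical performance.

Two questions remain open. The first is whether the upper bound on $S^*$ can be allowed to fail for a few eigenvalues, just as (2) disregards a few small ones. The second is whether the truncated barrier can be combined with the matrix weights of [21], so that $n^{1/3}$ is replaced by $m^{1/3}$ when $m<n$.
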